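# Denoising graph-structured activation patterns: a short proof

Claude

*Autonomous unpublished manuscript*

## Abstract

A binary pattern is drawn from an Ising model on an arbitrary weighted graph and observed in Gaussian noise. Sharpnack and Singh (2010) bounded the mean square error of the estimator that keeps only the lowest Laplacian frequencies of the data. Their proof uses a tail bound, conditioning on a typical event, and the dual of a quadratic program. This note replaces these steps by one application of Jensen's inequality and a termwise comparison of two sums. The proof takes a few lines and gives a stronger theorem: the additive remainder disappears, and the constant in the bias falls from more than $1+\ln 2$ to $\ln 2$. No constant below $1/2$ is possible. The noise threshold for Erdős–Rényi graphs is also derived without random matrix theory.

## 1 Introduction

Activity that is invisible at any single node of a network can often be recovered by pooling the measurements of nodes that tend to agree. In the formulation of Sharpnack and Singh [7], each of $p$ nodes reports

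$$y_i = x_i+\zeta_i, \qquad i\in[p]=\{1,\dots,p\}, \tag{1}$$

where $\mathbf x\in\{0,1\}^p$ is the hidden pattern and the $\zeta_i$ are independent $\mathcal N(0,\sigma^2)$ variables. The network is given by a symmetric matrix $\mathbf W$ of nonnegative weights with zero diagonal. Its degrees are $d_i=\sum_j W_{ij}$, and its Laplacian is $\mathbf L=\operatorname{diag}(d_i)-\mathbf W$. A pattern has energy $\mathbf x^T\mathbf L\mathbf x=\sum_{i<j}W_{ij}(x_i-x_j)^2$ and is drawn from the Ising prior

$$\mathbb P(\mathbf x)=\frac{e^{-\mathbf x^T\mathbf L\mathbf x}}{Z},\qquad Z=\sum_{\mathbf x\in\{0,1\}^p}e^{-\mathbf x^T\mathbf L\mathbf x}. \tag{2}$$

Let $0=\lambda_1\le\dots\le\lambda_p$ be the eigenvalues of $\mathbf L$. The main result of [7], Theorem 1 there, concerns the projection of $\mathbf y$ onto the first $k$ eigenvectors. It states that the Bayes mean square error (MSE) per node satisfies

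$$R_B\le\min\left(1,\frac{\delta}{\lambda_{k+1}}\right)+\frac{k\sigma^2}{p}+e^{-p} \tag{3}$$

for a constant $0<\delta<2$. On suitable graphs, this allows consistent recovery while $\sigma^2$ grows as a power of $p$.

The question behind this note is: *How much must be known about the Ising prior in order to prove Eq. (3)?* It suffices to know that there are $2^p$ patterns and that one of them has zero energy. These two facts bound the mean energy, and since the MSE is itself a mean, no tail estimate is needed.

Section 2 reviews earlier arguments. Section 3 states the strengthened theorem, and Section 4 compares its constant with the Gaussian one. Section 5 treats random graphs, and Section 6 concludes. Complete proofs are in the Appendix.

## 2 Related work

The only earlier proof of Eq. (3) that I know is the original one [7]. It has four steps:

1. Bound $\mathbb E\,e^{t\mathbf x^T\mathbf L\mathbf x}$ by $2^p$ for $0<t<1$, by comparing partition functions at two temperatures.
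2. Apply a Chernoff bound and tune $t$, so that $\mathbf x^T\mathbf L\mathbf x\le\delta p$ outside an event of probability at most $e^{-p}$. Here $\delta=(1+\ln 2)/t$.
3. Split the risk over this event and its complement.
4. Maximize the bias over the ellipsoid $\mathbf x^T\mathbf L\mathbf x\le\delta p$ by passing to a dual problem.

The proof below keeps the bias–variance decomposition of [7] and its idea of taking an exponential moment. It takes that moment at $t=1$, where the exponential cancels the Ising weight, and passes directly to the mean. There is then no parameter to tune, no exceptional event and no optimization problem.

Both inequalities used are familiar. That the mean energy of a Gibbs distribution exceeds the minimum by at most the logarithm of the number of states is a classical energy–entropy estimate. Bassily et al. [1, Lemma 7.1] prove it through Shannon entropy in their analysis of the exponential mechanism of McSherry and Talwar [5]. Bounding the bias of a truncated series by its energy divided by the first omitted eigenvalue is standard in nonparametric regression. Green, Balakrishnan and Tibshirani [3, Lemma 1] do this for Laplacian eigenvectors, and Sadhanala, Wang and Tibshirani [6] analyze the same estimator on grids. These last two papers assume smoothness of the signal and do not derive it from an Ising prior. The contribution here is the observation that the two inequalities together give all of Eq. (3). Each is proved below in one line.

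## 3 Denoising binary patterns

Fix any orthonormal basis $\mathbf u_1,\dots,\mathbf u_p$ with $\mathbf L\mathbf u_i=\lambda_i\mathbf u_i$. The estimator of [7] is

$$\widehat{\mathbf x}_k=\sum_{i\le k}(\mathbf u_i^T\mathbf y)\,\mathbf u_i. \tag{4}$$

**Theorem 1.** *Under Eqs. (1) and (2), for every weighted graph, every noise variance and every $0\le k<p$,*

$$R_B:=\frac1p\,\mathbb E\|\widehat{\mathbf x}_k-\mathbf x\|^2\le\min\left(1,\frac{\ln 2}{\lambda_{k+1}}\right)+\frac{k\sigma^2}{p},$$

*where the minimum is read as $1$ if $\lambda_{k+1}=0$.*

Thus Eq. (3) holds for every $\delta\ge\ln 2$, which includes all the values obtained in [7], and it holds without the term $e^{-p}$. The graph may be disconnected and its eigenvalues may repeat. For $k=p$ the estimator is $\mathbf y$ itself and $R_B=\sigma^2$.

**Remark:** The Hamming guarantee of [7] follows as before. If $\widehat{\mathbf x}_k$ is rounded to $\{0,1\}^p$, each wrongly rounded node had squared error at least $1/4$. The expected fraction of wrong nodes is therefore at most $4R_B$.

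## 4 Comparison with Gaussian patterns

Suppose that the weight $e^{-\mathbf x^T\mathbf L\mathbf x}$ is placed on $\mathbb R^p$ instead. Each coordinate $\mathbf u_i^T\mathbf x$ with $\lambda_i>0$ is then centered with variance $1/(2\lambda_i)$. When $\lambda_{k+1}>0$, the coordinates in the kernel of $\mathbf L$ do not enter the error, and $R_B\le 1/(2\lambda_{k+1})+k\sigma^2/p$ [7, Theorem 2]. The Gaussian constant is thus $1/2$, and the binary constant cannot be smaller.

**Proposition 1.** *Fix $\sigma^2$ and $0<\delta<1/2$. For all large $p$, Eq. (3) fails with $k=1$ for the Ising prior on a suitably weighted complete graph.*

In particular, Eq. (3) must be read as holding for some $\delta\in(0,2)$, and not for all such $\delta$. The constant in Theorem 1 is within a factor $2\ln 2<1.39$ of the best possible.

## 5 Noise threshold for random graphs

The hierarchical, lattice and Erdős–Rényi examples of [7] use only the statement of Eq. (3), so Theorem 1 can be substituted in each. The last example also relies there on the Wielandt–Hoffman theorem and the semicircle law. Both can be avoided by the usual device of computing the second moment of the spectrum from the matrix entries.

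**Corollary 1.** *Let $G$ be an Erdős–Rényi graph on $p\ge2$ nodes with edge probability $q>0$, and let the pattern follow the Ising prior on $G$. Put $\bar d=(p-1)q$, and let $k$ be the number of Laplacian eigenvalues below $\bar d/2$. Then*

$$\mathbb E_G[R_B]\le\frac{2\ln 2+8\sigma^2}{\bar d}.$$

*In particular, if $q=p^{-(1-\gamma)}$ with $\gamma\in(0,1)$ and $\sigma^2=o(p^\gamma)$, then $R_B\to0$ in probability.*

This is the noise threshold of [7, Corollary 3], with an explicit bound at every network size. Since $1/2<\ln 2$, the same argument covers Gaussian patterns.

## 6 Discussion

The proof of Theorem 1 uses the graph only through the fact that $\mathbf L$ is positive semidefinite. It also applies when the prior is restricted to a set $\mathcal X\subseteq\{0,1\}^p$ containing $\mathbf 0$, such as the patterns with few active nodes. In that case $\ln 2$ improves to $p^{-1}\ln|\mathcal X|$. For the unrestricted prior, the best universal constant lies in $[1/2,\ln 2]$, and its exact value is not determined here.

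## Appendix

**Proof of Theorem 1:** In the eigenbasis, $\widehat{\mathbf x}_k-\mathbf x$ has coordinates $\mathbf u_i^T\boldsymbol\zeta\sim\mathcal N(0,\sigma^2)$ for $i\le k$ and $-\mathbf u_i^T\mathbf x$ for $i>k$. Hence

$$pR_B=\mathbb E\,b(\mathbf x)+k\sigma^2,\qquad\text{where } b(\mathbf x)=\sum_{i>k}(\mathbf u_i^T\mathbf x)^2\le\|\mathbf x\|^2\le p. \tag{5}$$

The eigenvalues are nonnegative and ordered, so $\lambda_{k+1}b(\mathbf x)\le\sum_i\lambda_i(\mathbf u_i^T\mathbf x)^2=\mathbf x^T\mathbf L\mathbf x$. Also $Z\ge1$, because the zero pattern contributes $1$ to it. By Jensen's inequality,

$$e^{\lambda_{k+1}\mathbb E\,b(\mathbf x)}\le\mathbb E\,e^{\mathbf x^T\mathbf L\mathbf x}=\sum_{\mathbf x\in\{0,1\}^p}\frac1Z\le2^p.$$

Thus $\lambda_{k+1}\mathbb E\,b(\mathbf x)\le p\ln2$, which together with Eq. (5) is the theorem. ∎

**Proof of Proposition 1:** Choose $a$ with $4\delta<a<2$, and set $W_{ij}=a/p$ for all $i\ne j$. (This is the Curie–Weiss model at high temperature; see [2].) Then $\mathbf L=a(\mathbf I-\mathbf 1\mathbf 1^T/p)$, so $\mathbf u_1=\pm\mathbf 1/\sqrt p$ and $\lambda_2=\dots=\lambda_p=a$. With $k=1$ and $S=p^{-1/2}\sum_i(2x_i-1)$,

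$$b(\mathbf x)=\frac{p-S^2}{4},\qquad \mathbf x^T\mathbf L\mathbf x=a\,b(\mathbf x).$$

Let $\mathbb P_0$ be the uniform law on $\{0,1\}^p$. Relative to $\mathbb P_0$, the prior has density $e^{aS^2/4}/\mathbb E_0e^{aS^2/4}\le e^{aS^2/4}$. Hoeffding's inequality for independent signs [4] states that $\mathbb P_0\{|S|>s\}\le2e^{-s^2/2}$. Writing $f(s)=s^2e^{as^2/4}$, we obtain

$$\mathbb E S^2\le\mathbb E_0f(|S|)=\int_0^\infty f'(s)\,\mathbb P_0\{|S|>s\}\,ds\le2\int_0^\infty f'(s)e^{-s^2/2}\,ds=:C_a.$$

The constant $C_a$ does not depend on $p$, and it is finite because $a<2$. By Eq. (5), $R_B\ge1/4-C_a/(4p)$. The right side of Eq. (3) tends to $\delta/a<1/4$, so that inequality fails for large $p$. ∎

**Proof of Corollary 1:** Condition on $G$, which fixes $k$. Either $k=p$ and $R_B=\sigma^2$, or $\lambda_{k+1}\ge\bar d/2$ and Theorem 1 applies. In both cases

$$R_B\le\frac{2\ln2}{\bar d}+\frac{k\sigma^2}{p}. \tag{6}$$

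Each of the first $k$ eigenvalues is at distance at least $\bar d/2$ from $\bar d$, so

$$\frac{k\bar d^{\,2}}{4}\le\sum_i(\lambda_i-\bar d)^2=\operatorname{tr}\big[(\mathbf L-\bar d\,\mathbf I)^2\big]=\sum_i(d_i-\bar d)^2+\sum_{i\ne j}W_{ij}^2.$$

Since $d_i\sim\mathrm{Binomial}(p-1,q)$ and $W_{ij}\sim\mathrm{Bernoulli}(q)$, the right side has mean $p\bar d(1-q)+p\bar d\le2p\bar d$. Hence $\mathbb E_G[k]\le8p/\bar d$, and averaging Eq. (6) gives the bound. For $q=p^{-(1-\gamma)}$ we have $\bar d\ge p^\gamma/2$, so the last claim follows from Markov's inequality. ∎

## References

[1] R. Bassily, K. Nissim, A. Smith, T. Steinke, U. Stemmer, and J. Ullman, *Algorithmic stability for adaptive data analysis*, ACM Symposium on Theory of Computing (STOC), 2016. Numbering as in arXiv:1511.02513.

[2] R. S. Ellis, *Entropy, large deviations, and statistical mechanics*, Springer, 1985.

[3] A. Green, S. Balakrishnan, and R. J. Tibshirani, *Minimax optimal regression over Sobolev spaces via Laplacian Eigenmaps on neighbourhood graphs*, Information and Inference **12** (2023), 2423–2502. Numbering as in arXiv:2111.07394.

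[4] W. Hoeffding, *Probability inequalities for sums of bounded random variables*, Journal of the American Statistical Association **58** (1963), 13–30.

[5] F. McSherry and K. Talwar, *Mechanism design via differential privacy*, IEEE Symposium on Foundations of Computer Science (FOCS), 2007.

[6] V. Sadhanala, Y.-X. Wang, and R. J. Tibshirani, *Total variation classes beyond 1d: Minimax rates, and the limitations of linear smoothers*, Advances in Neural Information Processing Systems (NIPS), 2016. arXiv:1605.08400.

[7] J. Sharpnack and A. Singh, *Identifying graph-structured activation patterns in networks*, Advances in Neural Information Processing Systems (NIPS), 2010.
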